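# Collapse and complete pooling in neutral to the right models with multiple samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Neutral to the right priors driven by a vector of completely random measures are used to share information among samples of survival times, with a Lévy intensity that is learned from the data. We ask what is learned when the times have no ties. For uncensored data, the marginal likelihood over all homogeneous intensities, with arbitrary margins and Lévy copula, is maximized by a deterministic prior. Under a mild condition on the hyperprior, the posterior then converges to an exponential fit whatever the true distributions are. We give a necessary and sufficient condition for this to persist under censoring. For compound random measures, the likelihood always selects the same fit in all samples if and only if the scores belong to the $\mathcal L$ class of life distributions. For the Clayton Lévy copula with $\sigma$-stable margins the threshold is $\theta=1/\sigma$, the value used by Riva Palacio and Leisen. We find the limit law of their posterior, under which all survival curves agree to order $1/n$. Grouping the data into $o(n)$ shrinking cells restores consistency.

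## 1 Introduction

Survival times often come in several related samples, for instance one for each centre of a clinical trial. A prior for the survival functions should let each sample inform the others, to a degree that the data can adjust. The *neutral to the right* (NTR) priors of Doksum [2] were adapted to this purpose by Epifani and Lijoi [4] for two samples, and by Riva Palacio and Leisen [13] for any number $d$. Sample $i$ has survival function
$$S_i(t)=e^{-\mu_i(0,t]},$$
where $\mu=(\mu_1,\dots,\mu_d)$ is a vector of *completely random measures* (CRMs) whose dependence is set by a Lévy copula. In [13] the marginal likelihood of the Lévy intensity is derived and combined with hyperpriors on the parameters $A,\sigma$ of stable margins. The copula is Clayton with parameter $\theta=1/\sigma$, a choice that gives the Laplace exponent in closed form.

Consistency and Bernstein–von Mises theorems for NTR priors with a fixed intensity are due to Kim and Lee [8, 9], and asymptotics for a regression model built on dependent CRMs are in [14]. For one sample, Dempsey and McCullagh [1] study the likelihood and note that the exponents form a convex cone containing the exponential model.

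Outside the NTR setting, it is known that an absence of ties can drive a discrete prior to its base measure. An early example is in [5]. Franssen and van der Vaart [6] show that the estimated Pitman–Yor index tends to one, and Linero [12] determines which tails of a hyperprior on the Dirichlet precision cause inconsistency. These are the closest precedents for our results. In those models, the likelihood of the hyperparameter is simply the probability of seeing no ties. The NTR likelihood also depends on the spacings, the sample labels and the censoring, so a degenerate answer is no longer automatic, and sometimes it is false.

In this paper we determine when this likelihood selects a deterministic prior, and when it also erases the differences among samples. Theorem 1 answers the first question for every finite untied data set, over the whole infinite-dimensional class of homogeneous intensities. Theorem 2 answers the second for compound random measures and uncensored data. Theorem 3 transfers both answers to the posterior under general hyperpriors. Theorem 4 shows that the computationally convenient value $\theta=1/\sigma$ is exactly the threshold for complete pooling, and that the procedure of [13] is asymptotically a one-parameter exponential fit.

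Section 2 sets up the model and Section 3 states the main results. Section 4 applies them to the experiment in [13] and gives a remedy. The proofs are collected in the appendix.

## 2 Preliminaries

We write $e_i$ for the canonical basis, $\mathbf 1=(1,\dots,1)$ and $|x|=\sum_i|x_i|$. Inequalities between vectors are coordinatewise.

### 2.1 Vectors of completely random measures

A homogeneous vector of CRMs has independent increments and satisfies $\mathbb E e^{-\langle r,\mu(0,t]\rangle}=e^{-\gamma(t)\psi(r)}$, with Laplace exponent
$$\psi(r)=\langle b,r\rangle+\int\big(1-e^{-\langle r,s\rangle}\big)\rho(ds),\qquad r\in[0,\infty)^d .$$
Here $b\ge0$, and $\rho$ is a measure on $[0,\infty)^d\setminus\{0\}$ that integrates $\min(1,|s|)$. We take $\gamma(t)=t$. A known, strictly increasing $\gamma$ reduces to this case by transforming the times.

Let $\mathcal E$ be the set of all such exponents, and let $\psi_i(x)=\psi(xe_i)$ be the margins. Because we allow a drift, $\mathcal E$ contains the deterministic priors $\psi(r)=\langle\lambda,r\rangle$, under which $S_i(t)=e^{-\lambda_it}$. We will use the increments
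$$\Delta_i(r)=\psi(r+e_i)-\psi(r)=\int e^{-\langle r,s\rangle}m_i(ds),$$
where $m_i$ is $(1-e^{-s_i})\rho(ds)$ plus an atom of mass $b_i$ at the origin. Each $\Delta_i$ is convex, and is non-increasing in every coordinate.

### 2.2 Likelihood and posterior for untied data

The data $D$ consist of times $0<T_1\le\dots\le T_n$, group labels $g_k\in\{1,\dots,d\}$ and indicators $\delta_k$, equal to 1 for exact and 0 for right-censored observations. We call $D$ *untied* if the $N=\sum_k\delta_k$ exact times are distinct. An exact time is listed before censored times equal to it. The numbers at risk are
$$R(t)=\sum_{l:\,T_l>t}e_{g_l},\qquad R_k=\sum_{l>k}e_{g_l},$$
and we set
$$a_k=\Delta_{g_k}(R_k)=\psi(R_{k-1})-\psi(R_k).$$

The likelihood and the posterior are obtained in [13, Theorem 1 and its proof]. For untied data the argument applies to all of $\mathcal E$, as follows. An interval $I$ of length $h$ satisfies
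$$\mathbb E\big[e^{-\langle r,\mu(I)\rangle}(1-e^{-\mu_i(I)})\big]=h\Delta_i(r)+o(h).$$
Replace each exact time by $(T_k-h,T_k]$, and let $\xi\ge0$ be a left-continuous, vector-valued step function with bounded support. By independence of the increments, the expectation of $e^{-\int\langle\xi,d\mu\rangle}$ times the conditional probability of the data is
$$h^N e^{-\int\psi(R(t)+\xi(t))dt}\prod_k\Delta_{g_k}\big(R_k+\xi(T_k)\big)^{\delta_k}+o(h^N).$$
Taking $\xi=0$ and summing by parts gives the marginal likelihood
$$L(\psi)=e^{-\int_0^\infty\psi(R(t))dt}\prod_k a_k^{\delta_k}=\prod_k a_k^{\delta_k}e^{-a_kT_k}.\tag{1}$$
We write $L(\lambda)$ for its value at $\psi=\langle\lambda,\cdot\rangle$.

Taking ratios identifies the law of $\mu$ given $\psi$ and $D$. It is that of a vector of CRMs $\mu^\star$, with drift $b$ and intensity $e^{-\langle R(t),s\rangle}\rho(ds)dt$, plus independent jumps $J_k\sim e^{-\langle R_k,s\rangle}m_{g_k}(ds)/a_k$ at the exact times. In particular,
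$$\mathbb E[S_i(t)^m\mid\psi,D]=e^{-\int_0^t[\psi(R(u)+me_i)-\psi(R(u))]du}\prod_{k:\,T_k\le t}\left(\frac{\Delta_{g_k}(R_k+me_i)}{\Delta_{g_k}(R_k)}\right)^{\delta_k}.\tag{2}$$
A hyperprior $\Pi$ on $\mathcal E$ is updated by $\Pi(d\psi\mid D)\propto L(\psi)\Pi(d\psi)$.

### 2.3 Compound random measures

Let $W>0$ have mean one and Laplace transform $f$, and let $\mathbf W=(W_1,\dots,W_d)$ consist of independent copies of $W$. Put
$$\Psi_z(r)=\mathbb E\big[1-e^{-z\langle r,\mathbf W\rangle}\big]=1-\prod_jf(zr_j).$$
We denote by $\mathcal E_W$ the set of exponents $b|r|+\int\Psi_z(r)\nu(dz)$, where $b\ge0$ and $\nu$ integrates $\min(1,z)$. For $b=0$ these are the *compound random measures* of Griffin and Leisen [7], with score $W$ and directing measure $\nu$.

**Definition 1** (Klefsjö [10]). The variable $W$ belongs to the class $\mathcal L$ if $f(u)\le1/(1+u)$ for all $u>0$.

#### 2.3.1 Working example

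Let $W$ be Weibull with shape $\kappa$ and mean one. For $A>0$ and $0<\sigma<1$, set
$$\psi(r)=A\,\frac{\mathbb E\langle r,\mathbf W\rangle^\sigma}{\mathbb EW^\sigma}.\tag{3}$$
This exponent lies in $\mathcal E_W$, with a stable directing measure, and its margins are $Ax^\sigma$. Its joint tail integral is proportional to $\mathbb E\min_i(W_i/x_i)^\sigma$, and hence to $(\sum_ix_i^\kappa)^{-\sigma/\kappa}$. Its Lévy copula is therefore Clayton with
$$\theta=\kappa/\sigma .$$
This representation is familiar from the negative logistic model in extreme value theory [3]. The prior used in [13] is the case $\kappa=1$.

The function $\mathbb P(W>w)-e^{-w}$ integrates to zero. It changes sign once, from positive to negative if $\kappa>1$ and the other way if $\kappa<1$. Integrating it against $ue^{-uw}$ shows that $W\in\mathcal L$ if and only if $\kappa\ge1$.

## 3 Main results

We start with a fixed untied data set in which every group has an exact observation. The separate and pooled exponential fits have rates
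$$\hat\lambda_i=\frac{\sum_{g_k=i}\delta_k}{\sum_{g_k=i}T_k},\qquad\hat\lambda_0=\frac N{\sum_kT_k},$$
and we write $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_d)$. For $\lambda\in(0,\infty)^d$ and $s\ge0$, define
$$w_k(s)=e^{-\langle R_k,s\rangle}(1-e^{-s_{g_k}}),\qquad Q_\lambda(s)=\sum_k\Big(T_k-\frac{\delta_k}{\lambda_{g_k}}\Big)w_k(s).$$

**Theorem 1.**

*(i) The deterministic exponent $\langle\hat\lambda,\cdot\rangle$ maximizes $L$ over $\mathcal E$ if and only if $Q_{\hat\lambda}(s)\ge0$ for all $s\ge0$. In that case it is the only maximizer, provided that each group has at least two exact observations.*

*(ii) The condition holds whenever, within each group, no censored time precedes an exact one. In particular, it holds for all untied uncensored data.*

The proof is in Appendix A.1. Part (i) is a gradient criterion of the kind used by Lindsay [11] for mixtures. Part (ii) holds however badly the exponential model fits. Censoring does matter: a time censored at 1 followed by an exact time at 2 gives $Q_{\hat\lambda}(s)=-(1-e^{-s})^2$.

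The class $\mathcal E_W$ has identical margins, so it can express differences among the groups only through the randomness of $\mu$. One might expect very different samples to force the likelihood to keep that randomness. The next result says when they cannot.

**Theorem 2.** *Let $d\ge2$. The exponent $\hat\lambda_0|r|$ maximizes $L$ over $\mathcal E_W$ for every untied uncensored data set if and only if $W\in\mathcal L$.*

The proof is in Appendix A.2. We now turn to the posterior, under the following sampling assumption.

**(A)** The observations in group $i$ are the first $n_i$ terms of an i.i.d. sequence, with $n_i/n\to p_i>0$. Let $(T,\delta,g)$ be drawn from the pooled population, so that $\mathbb P(g=i)=p_i$. We require $\mathbb ET^2<\infty$, and an end of study $\tau^*\in(0,\infty]$ with $0<T\le\tau^*$ such that:

- in each group, $T$ has a positive density on $(0,\tau^*)$, and $\pi_i(t)=\mathbb P(\delta=1\mid T=t,g=i)$ is positive there;
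- if $\tau^*<\infty$, then $T=\tau^*$ has positive probability in each group and is always censored;
- the observed times below $\tau^*$ are almost surely distinct.

The groups need not be independent of each other. Put $y_i(t)=\mathbb P(T>t,g=i)$, let $\lambda^*$ and $\lambda_0$ be the almost sure limits of $\hat\lambda$ and $\hat\lambda_0$, and define
$$q_\lambda(v)=\int_0^\infty\big(1-e^{-\langle y(t),v\rangle}\big)dt-\mathbb E\Big[\frac{\delta\,v_g}{\lambda_g}e^{-\langle y(T),v\rangle}\Big],\qquad v\ge0 .$$

**Definition 2.** The posterior *collapses to* $\lambda$ if, almost surely, $\mathbb E[(S_i(t)-e^{-\lambda_it})^2\mid D]\to0$ for all $i$ and all $t<\tau^*$. A hyperprior *reaches* $\lambda$ if, for every $\eta>0$,
$$\Pi\big\{\lambda_i-\eta\le\psi_i(n+1)-\psi_i(n)\le\psi_i(1)\le\lambda_i+\eta\ \text{ for all }i\big\}=e^{-o(n)}.\tag{4}$$

Condition (4) involves only the margins, so the Lévy copula is arbitrary and may be random. Two examples show that the condition is mild.

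- Stable margins $A_ix^{\sigma_i}$, with independent log-normal and beta hyperpriors, reach every $\lambda$. Take $A_i$ near $\lambda_i$ and $1-\sigma_i\le1/n$.
- Gamma margins $c_i\log(1+x/\beta_i)$, with independent log-normal hyperpriors, reach every $\lambda$. Take $\beta_i\in[n^2,2n^2]$ and $c_i/\beta_i$ near $\lambda_i$.

For pooling we use one further condition.

**(C)** For all $i$ and almost all $t<\tau^*$,
$$\mathbb P(\delta=1\mid T>t)<\pi_i(t)+\lambda_0\,\mathbb E[T-t\mid T>t].$$

It holds if the $\pi_i$ equal a common non-increasing function. In particular, it holds for any lifetime distributions when there is no censoring before $\tau^*$.

**Theorem 3.** *Assume (A).*

*(i) The posterior collapses to $\lambda^*$ for every hyperprior on $\mathcal E$ that reaches $\lambda^*$ if and only if $q_{\lambda^*}(v)\ge0$ for all $v\ge0$.*

*(ii) Under (C), the posterior collapses to $\lambda_0\mathbf 1$ for every hyperprior on $\bigcup_{W\in\mathcal L}\mathcal E_W$ that reaches $\lambda_0\mathbf 1$.*

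The criterion in (i) has a simple sufficient condition.

**Proposition 1.** *Assume (A). If $\pi_i(t)/t$ is non-increasing for each $i$, then $q_{\lambda^*}\ge0$.*

These results are proved in Appendices A.3 and A.4. Proposition 1 covers any lifetimes without censoring before $\tau^*$, or with a censoring hazard proportional to their own. It also covers Weibull lifetimes of shape at most 2 with exponential censoring.

For the working example we can describe the posterior at a finer scale, and show that the threshold $\kappa=1$ is sharp. Set
$$K=\lambda_0\int_0^\infty\mathbb E\,q_{\lambda_0\mathbf 1}(z\mathbf W)\,\frac{dz}{z^2}.$$
When $\tau^*=\infty$ and all $\pi_i$ equal a constant $\pi$, this reduces to
$$K=\lambda_0\int_0^\infty\chi(y(t))dt-\pi\chi(p),\qquad\chi(y)=-\mathbb E\big[\langle y,\mathbf W\rangle\log\langle y,\mathbf W\rangle\big].\tag{5}$$

**Theorem 4.** *Take the Clayton Lévy copula with stable margins (3) and $\theta=\kappa/\sigma$, for a fixed $\kappa>0$. Let $A$ be log-normal and, independently, let $\sigma\sim\mathrm{Beta}(\alpha,\beta)$.*

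*(i) Let $\kappa\ge1$ and assume (A) and (C). Then the posterior collapses to $\lambda_0\mathbf 1$, and $0<K<\infty$. Almost surely,*
$$\Big(\sqrt N\log(A/\hat\lambda_0),\ n(1-\sigma)\Big)\ \Big|\ D\ \Longrightarrow\ \mathrm N(0,1)\otimes\mathrm{Gamma}(\text{shape }\beta,\text{ rate }K),$$
*and for each $\tau<\tau^*$ the posterior laws of*
$$n\max_i\sup_{t\le\tau}\big|\mu_i(0,t]-An^{\sigma-1}t\big|$$
*are tight.*

*(ii) Let $\kappa<1$ and $d\ge2$. There are proportions $p_i$ and uncensored Weibull lifetimes for which the posterior does not collapse to any $\lambda$, and $\Pi(\sigma\le1-c\mid D)\to1$ almost surely for some $c>0$.*

Theorem 4 and formula (5) are proved in Appendix A.5.

**Remark.** Homogeneity and the absence of ties are used throughout. We make no claim about non-homogeneous intensities, and we do not identify the limit of the posterior when collapse fails.

## 4 Applications

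Consider the procedure of [13, Section 4] with $\gamma(t)=t$. It has $\kappa=1$, and its beta hyperprior, of mean $0.4$ and variance $0.1$, has $\beta=0.84$.

The data simulated there have four groups with the same exponential lifetime law and the same exponential censoring law. Hence $\pi_i\equiv\pi$, and (A) and (C) hold. Moreover $y(t)=e^{-\lambda_0t/\pi}p$ and $\chi(xp)=x\chi(p)-x\log x$, so (5) gives $K=\pi$. By Theorem 4, the posterior of $N(1-\sigma)$ tends to $\mathrm{Gamma}(0.84,1)$. The four marginal curves are estimated consistently, but only because the true margins are one and the same exponential law.

Suppose instead that two hospitals of equal size have constant hazards 1 and 4, without censoring. Both estimated curves then converge to $e^{-1.6t}$, and the posterior asserts that they differ by $O(1/n)$.

The failure comes from conditioning on the exact times. The same prior is consistent if the times are first grouped, even very finely.

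**Proposition 2.** *Take the prior of Theorem 4 with any $\kappa>0$. Assume (A), fix $\tau<\tau^*$, and suppose that there is no censoring on $(0,\tau]$. Let the true survival functions $S_i^0$ have continuous positive hazards on $[0,\tau]$. Split $(0,\tau]$ into $M$ equal cells, with $M\to\infty$ and $M/n\to0$. Let $D_M$ record only the group of each observation and which cell, or $(\tau,\infty)$, contains it. Then, for every $\zeta>0$,*
$$\mathbb P\Big(\max_i\sup_{t\le\tau}|S_i(t)-S_i^0(t)|>\zeta\ \Big|\ D_M\Big)\to0\quad\text{in probability}.$$

The proof is in Appendix A.6. The grouped times enter here as interval-censored observations, not as exact ties.

## Appendix

### A.1 Proof of Theorem 1

Let $H(x)=x-1-\log x\ge0$. For any $\lambda\in(0,\infty)^d$, formula (1) gives
$$\log\frac{L(\psi)}{L(\lambda)}=-\sum_{k:\,\delta_k=1}H\Big(\frac{a_k}{\lambda_{g_k}}\Big)-\sum_k\Big(T_k-\frac{\delta_k}{\lambda_{g_k}}\Big)(a_k-\lambda_{g_k}).\tag{A.1}$$
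For $\lambda=\hat\lambda$, the coefficients $T_k-\delta_k/\hat\lambda_{g_k}$ sum to zero within each group. Since $a_k=b_{g_k}+\int w_k\,d\rho$, the last sum in (A.1) equals $\int Q_{\hat\lambda}\,d\rho$. Thus $Q_{\hat\lambda}\ge0$ is sufficient.

Conversely, for $\psi(r)=\langle\hat\lambda,r\rangle+\eta(1-e^{-\langle r,s\rangle})$ the right side of (A.1) is $-\eta Q_{\hat\lambda}(s)+O(\eta^2)$. So the condition is necessary.

If it holds, any maximizer has $a_k=\hat\lambda_{g_k}$ at all exact observations. For exact observations $k<l$ in group $i$ we have $R_k\ge R_l+e_i$, so
$$0=a_l-a_k\ge\int e^{-\langle R_l,s\rangle}(1-e^{-s_i})^2\rho(ds).$$
If this applies to every $i$, then $\rho=0$ and $b=\hat\lambda$.

In case (ii), both $T_k-\delta_k/\hat\lambda_i$ and $w_k(s)$ are non-decreasing along group $i$, and the first sequence sums to zero. Chebyshev's sum inequality gives $Q_{\hat\lambda}(s)\ge0$. ∎

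### A.2 Proof of Theorem 2

**Lemma 1.** *Let $W\in\mathcal L$, $z>0$ and $\bar\Psi_z(r)=\Psi_z(r)/|r|$. Then $\partial_i\bar\Psi_z(r)<0$ whenever $r_i>0$.*

*Proof.* Put $P=\prod_jf(zr_j)$. Then
$$P\le\prod_j(1+zr_j)^{-1}\le(1+z|r|)^{-1}.$$
Also $-f'(u)=\mathbb E[We^{-uW}]\le f(u)$, because $W$ and $e^{-uW}$ are negatively correlated. Hence
$$|r|\,\partial_i\Psi_z(r)\le z|r|P\le1-P=\Psi_z(r).$$
The first inequality is strict unless $W\equiv1$, and in that case the second is strict. ∎

Let $W\in\mathcal L$ and $\psi\in\mathcal E_W$, and put $c=\psi(R_0)/n$. Since $\sum_ka_k=\psi(R_0)$, the arithmetic–geometric mean inequality gives $\prod_ka_k\le c^n$. Lemma 1 gives $\psi(R(t))\ge c|R(t)|$. For uncensored data it follows that
$$L(\psi)\le c^ne^{-c\sum_kT_k}=L(c\mathbf 1)\le L(\hat\lambda_0\mathbf 1).$$

Conversely, suppose that $(1+u)f(u)>1$ for some $u$. Take $m$ distinct times near 1 in group 1, and one time near 0 in each other group. With $z=u/m$, the derivative of $\log L(\hat\lambda_0|\cdot|+\eta\Psi_z)$ at $\eta=0$ is
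$$\Psi_z(R_0)/\hat\lambda_0-\int\Psi_z(R(t))dt.$$
As the times approach 1 and 0, this tends to
$$\frac{m}{m+d-1}\big(1-f(u)f(u/m)^{d-1}\big)-(1-f(u))=\frac{d-1}m\big((1+u)f(u)-1\big)+o(1/m),$$
which is positive for large $m$. ∎

### A.3 Proof of Theorem 3

In A.3 and A.5 we work on the probability-one event on which the empirical sub-distribution functions of $(T,\delta,g)$ converge uniformly and the first two empirical moments converge in each group. Statements are for large $n$. The positive constants $c,C$ do not depend on $n$, $\psi$ or the tolerance $\eta$. We write $\eta_n$ for null sequences that do not depend on $\psi$ or $v$.

Put $y^{(n)}=R/n$ and
$$I_n(v)=\int_0^\infty\big(1-e^{-\langle y^{(n)}(t),v\rangle}\big)dt=\sum_kT_kw_k(v/n).$$

**Lemma 2.** *Fix $\lambda\in(0,\infty)^d$. There is $V<\infty$ such that:*

*(a) $|Q_\lambda(v/n)-q_\lambda(v)|\le\eta_n(|v|+|v|^2)$ for all $v$;*

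*(b) $-C\le Q_\lambda(v/n)\le I_n(v)$ and $I_n(v)\ge c(1-e^{-c|v|})$ for all $v$;*

*(c) $Q_\lambda(v/n)\ge c$ for $|v|\ge V$.*

*Proof.* Write $Q_\lambda(v/n)=I_n(v)-X_n(v)$, where $X_n(v)=\sum_k\delta_kw_k(v/n)/\lambda_{g_k}$.

(a) Replacing $y^{(n)}$ by $y$ changes $I_n$ by at most $|v|\int|y^{(n)}-y|dt$. This integral tends to zero by Scheffé's lemma. In $X_n$, replace $1-e^{-v_{g_k}/n}$ by $v_{g_k}/n$ and $R_k/n$ by $y(T_k)$, at a total cost $\eta_n|v|^2$. The function $t\mapsto e^{-\langle y(t),v\rangle}$ is monotone with values in $[0,1]$. Integrating by parts, replacing the empirical mean by the expectation therefore costs $\eta_n|v|$.

(b) We have $0\le X_n\le C$ because $\sum_kw_k\le1$. Let $U=\min(\tau^*,2/\min_i\lambda_i)$. By (A), $y^{(n)}\ge c\mathbf 1$ on $[0,U)$, so $I_n(v)\ge U(1-e^{-c|v|})$.

(c) An exact observation with $T_k\ge U$ has $1/\lambda_{g_k}\le T_k/2$. Together these contribute at most $I_n(v)/2$ to $X_n(v)$. The others contribute at most $C|v|e^{-c|v|}$. Now apply the lower bound on $I_n$. ∎

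**Lemma 3.** *Under (C), $\mathbb E\,q_{\lambda_0\mathbf 1}(z\mathbf W)>0$ for all $W\in\mathcal L$ and $z>0$.*

*Proof.* Let $\beta_i(t)=\partial_i\bar\Psi_z(y(t))\,y_i'(t)$. By Lemma 1 it is positive almost everywhere on $(0,\tau^*)$. Also
$$\bar\Psi_z(y(t))=\bar\Psi_z(p)+\sum_i\int_0^t\beta_i(u)du\le z,$$
so each $\beta_i$ is integrable. The signed measure
$$\omega(dt)=\lambda_0|y(t)|dt-\mathbb P(T\in dt,\delta=1)$$
has total mass zero. We use $\partial_i\Psi_z=\bar\Psi_z+|r|\partial_i\bar\Psi_z$ and $\mathbb P(T\in dt,\delta=1,g=i)=-\pi_iy_i'\,dt$, and then Fubini's theorem, to get
$$\begin{aligned}\lambda_0\,\mathbb E\,q_{\lambda_0\mathbf 1}(z\mathbf W)&=\int\bar\Psi_z(y(t))\,\omega(dt)+\sum_i\int_0^{\tau^*}|y|\,\pi_i\,\beta_i\,dt\\&=\sum_i\int_0^{\tau^*}\big\{\omega(t,\infty)+\pi_i(t)\mathbb P(T>t)\big\}\beta_i(t)\,dt.\end{aligned}$$
Condition (C) says that the expression in braces is positive. ∎

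We prove sufficiency in (i) together with (ii). Let $\lambda$ stand for $\lambda^*$ in the first case and for $\lambda_0\mathbf 1$ in the second.

**Step 1: a uniform upper bound on the likelihood.** In case (i), Lemma 2 and $q_\lambda\ge0$ give
$$Q_\lambda(v/n)\ge-\eta_nI_n(v)\quad\text{for all }v.$$
Here we use (a) and (b) for $|v|\le V$, and (c) otherwise.

In case (ii), every $W\in\mathcal L$ satisfies
$$\mathbb EW^2\le2,\qquad\mathbb P(W\le x)\le ef(1/x)\le ex.$$
The first bound follows from Fatou's lemma applied to $\mathbb E[e^{-uW}-1+uW]/u^2\le1$ as $u\to0$. By the second bound and Lemma 2(b, c), there is $Z$, not depending on $W$, such that $\mathbb EQ_\lambda(z\mathbf W/n)\ge0$ for $z\ge Z$. For $z\le Z$, Lemmas 2(a) and 3 give $\mathbb EQ_\lambda(z\mathbf W/n)\ge-\eta_nz$, while $\mathbb EI_n(z\mathbf W)\ge c(1-f(cz))\ge c'z$. Thus
$$\mathbb EQ_\lambda(z\mathbf W/n)\ge-\eta_n\mathbb EI_n(z\mathbf W)\quad\text{for all }z>0\text{ and }W\in\mathcal L.$$

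Integrate these inequalities against $\rho$ or $\nu$, after rescaling by $n$. The law of large numbers handles the drift term. In both cases we obtain
$$\sum_k\delta_ka_k/\lambda_{g_k}\le(1+\eta_n)\sum_ka_kT_k$$
for every $\psi$ in the relevant class. Now apply (A.1) at $\lambda'=(1+\eta_n)\lambda$. Both $\sum_k(\lambda'_{g_k}T_k-\delta_k)$ and $\log(L(\lambda')/L(\lambda))$ are $o(n)$. Hence, uniformly in $\psi$,
$$\log\frac{L(\psi)}{L(\lambda)}\le-\sum_{k:\,\delta_k=1}H(a_k/\lambda'_{g_k})+o(n).\tag{A.2}$$

**Step 2: a lower bound on the normalizing constant.** Bounding by the largest coordinate of $s$, we have
$$(1-e^{-s_i})(1-e^{-n|s|})\le d\sum_j(1-e^{-s_j})(1-e^{-ns_j}).$$
On the event in (4) it follows that
$$\Delta_i(0)-\Delta_i(n\mathbf 1)\le d\sum_j\big(\Delta_j(0)-\Delta_j(ne_j)\big)\le2d^2\eta .$$
So $|a_k-\lambda_{g_k}|\le C\eta$ for all $k$, and $L(\psi)\ge L(\lambda)e^{-C\eta n}$ for small $\eta$. As $\eta$ is arbitrary,
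$$\int L\,d\Pi\ge L(\lambda)e^{-o(n)}.\tag{A.3}$$

**Step 3: concentration of $\psi$.** Fix $0<\tau<\tau'<\tau^*$ and a small $\eta>0$. Let $\mathcal G_n$ be the set of exponents with
$$\lambda_i-\eta\le\Delta_i(R(\tau))\le\Delta_i(R(\tau'))\le\lambda_i+\eta\quad\text{for all }i.$$
Each group has at least $cn$ exact times before $\tau$, and at least $cn$ after $\tau'$. If $\psi\notin\mathcal G_n$, monotonicity of $\Delta_i$ shows that at least $cn$ exact observations have $|a_k-\lambda_{g_k}|>\eta$. By (A.2) and (A.3),
$$\Pi(\mathcal G_n^c\mid D)\le e^{-c\eta^2n+o(n)}.$$

**Step 4: concentration of $S_i$.** There are constants $c_1<1<c_2$ with $R(\tau')\le c_1R(\tau)$ and $R_0+\mathbf 1\le c_2R(\tau)$. Let $\psi\in\mathcal G_n$. The convex, non-increasing function $x\mapsto\Delta_i(xR(\tau))$ is within $\eta$ of $\lambda_i$ at $x=c_1$ and at $x=1$. It is therefore within $C\eta$ of $\lambda_i$ at $x=c_2$. By monotonicity,
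$$|\Delta_i(r)-\lambda_i|\le C\eta\qquad\text{for }c_1R(\tau)\le r\le c_2R(\tau).\tag{A.4}$$
Put $h=(1-c_1)R_i(\tau)\ge cn$. For $R(\tau)\le r\le R_0$ and $m=1,2$, convexity gives
$$0\le\Delta_j(r)-\Delta_j(r+me_i)\le\frac mh\big(\Delta_j(r-he_i)-\Delta_j(r)\big)\le\frac{C\eta}n.\tag{A.5}$$
Inserting (A.4) and (A.5) into (2) yields
$$\mathbb E[S_i(t)^m\mid\psi,D]=e^{-m\lambda_it}+O(\eta),\qquad t\le\tau,\quad m=1,2.$$
Since $\eta$ and $\tau$ are arbitrary, the posterior collapses to $\lambda$.

**Necessity in (i).** Let $\lambda=\lambda^*$ and suppose that $q_\lambda(v)<0$. Define
$$\psi^{(m)}(r)=\langle\lambda,r\rangle+\eta m\big(1-e^{-\langle r,v\rangle/m}\big).$$
Let $\Pi$ give mass $1/2$ to $\langle\lambda,\cdot\rangle$ and mass $2^{-j-1}$ to $\psi^{(j!)}$ for $j\ge1$. This hyperprior reaches $\lambda$. By (A.1) and Lemma 2(a),
$$n^{-1}\log\big(L(\psi^{(n)})/L(\lambda)\big)\ge\eta|q_\lambda(v)|-C\eta^2+o(1),$$
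and we fix $\eta$ so that the right side has a positive limit. On the other hand, for every $m$,
$$\log\big(L(\psi^{(m)})/L(\lambda)\big)\le\sum_k(a_k-\lambda_{g_k})/\lambda_{g_k}\le Cm.$$
Along $n=j!$, the posterior therefore concentrates on the exponents $\psi^{(m)}$ with $m\ge n$. For these,
$$\Delta_i(R(t))\ge\lambda_i+\eta e^{-|v|}(1-e^{-v_i}).$$
Choose $i$ with $v_i>0$. By (2), for any $t>0$ the posterior mean of $S_i(t)$ is eventually below $e^{-\lambda_it}$ by a fixed amount along this subsequence. ∎

### A.4 Proof of Proposition 1

Fix $v\ne0$ and let $w(t)=e^{-\langle y(t),v\rangle}$ for $t<\tau^*$. If $\tau^*<\infty$, set $\pi_i(\tau^*)=0$ and $w(\tau^*)=(1-e^{-x})/x$, where $x=\langle y(\tau^*-),v\rangle$. Then $w$ is non-decreasing and
$$1-e^{-\langle y(t),v\rangle}=\mathbb E[v_gw(T);\,T>t].$$
Integrating over $t$ gives
$$q_{\lambda^*}(v)=\sum_ip_iv_i\,\mathbb E\big[(T-\pi_i(T)/\lambda_i^*)\,w(T)\mid g=i\big].$$
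The factor $T-\pi_i(T)/\lambda_i^*$ has conditional mean zero. As a function of $T$ it changes sign once, from negative to positive. Since $w$ is non-decreasing, every term is non-negative. ∎

### A.5 Proof of Theorem 4

Write $\varepsilon=1-\sigma$ and $\Lambda=An^{-\varepsilon}$. The next two lemmas hold for every $\kappa>0$.

**Lemma 4.** *Fix $c_0>0$. Uniformly in $A$, $\sigma$ and $r\in[c_0n,2n]^d$,*
$$c\,\frac\varepsilon n\,\partial_j\psi(r)\le-\partial_i\partial_j\psi(r)\le C\,\frac\varepsilon n\,\partial_j\psi(r).\tag{A.6}$$
*For $\varepsilon\le1/4$ and $0\le r\le n\mathbf 1$ with $r_j>0$,*
$$e^{-C\varepsilon}\le\partial_j\psi(r)/\Lambda\le\sigma(n/r_j)^\varepsilon.\tag{A.7}$$

*Proof.* With $Z=\langle r/n,\mathbf W\rangle$,
$$\partial_j\psi=\frac{\Lambda\sigma}{\mathbb EW^\sigma}\mathbb E[W_jZ^{-\varepsilon}],\qquad-\partial_i\partial_j\psi=\frac\varepsilon n\,\frac{\Lambda\sigma}{\mathbb EW^\sigma}\mathbb E[W_iW_jZ^{-1-\varepsilon}].$$
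In the setting of (A.6), $c_0|\mathbf W|\le Z\le2|\mathbf W|$. Both expectations involving $Z$ then lie between $c\,\mathbb E[W_iW_j/(1+|\mathbf W|)^2]$ and $C\,\mathbb E[1+|\mathbf W|]$, which proves (A.6).

The upper bound in (A.7) follows from $Z\ge r_jW_j/n$. The lower bound follows from $Z\le|\mathbf W|$, from $\mathbb EW^\sigma\le1$, and from Jensen's inequality $\mathbb E[W_j|\mathbf W|^{-\varepsilon}]\ge(\mathbb E[W_j|\mathbf W|])^{-\varepsilon}$. ∎

Integrating (A.6) over a unit step in direction $j$ shows that, for fixed $\tau<\tau^*$,
$$c\varepsilon/n\le-\partial_i\log\Delta_j(r)\le C\varepsilon/n,\qquad R(\tau)\le r\le R_0+\mathbf 1.\tag{A.8}$$

Put $u_k=a_k/\Lambda$, which does not depend on $A$, and $\bar u=\sum_ku_kT_k/\sum_kT_k$. The likelihood (1) factorizes as
$$L(\psi)=L(\Lambda\bar u\mathbf 1)\,e^{G_n(\varepsilon)},\qquad G_n(\varepsilon)=\sum_k\delta_k\log(u_k/\bar u).\tag{A.9}$$

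**Lemma 5.** *Under (A), $K$ is finite and $|\log\bar u|\le C\varepsilon$ for $\varepsilon\le1/4$. Moreover, $G_n(\varepsilon)/(n\varepsilon)\to-K$ as $n\to\infty$ and $\varepsilon\to0$ jointly.*

*Proof.* Let $\varepsilon\le1/4$, and let observation $k$ be the $m$-th from the end in its group. Integrating (A.7) gives $e^{-C\varepsilon}\le u_k\le(n/m)^\varepsilon$. Hence $|u_k-1|\le C\varepsilon(n/m)^{1/3}$, and
$$\sum_k(u_k-1)^2\le Cn\varepsilon^2.$$
The Cauchy–Schwarz inequality and the lower bound on $u_k$ give the bound on $\bar u$. The ratios $u_k/\bar u$ are bounded below, so $\sum_kH(u_k/\bar u)\le Cn\varepsilon^2$. Therefore
$$G_n(\varepsilon)=-\frac{\hat\lambda_0}{\bar u}\sum_k\Big(T_k-\frac{\delta_k}{\hat\lambda_0}\Big)u_k+O(n\varepsilon^2).$$
By the identity $x^\sigma=\frac\sigma{\Gamma(\varepsilon)}\int_0^\infty(1-e^{-zx})z^{\varepsilon-2}dz$, the sum equals
$$\frac{n\sigma}{\Gamma(\varepsilon)\,\mathbb EW^\sigma}\int_0^\infty F_n(z)z^{\varepsilon-2}dz,\qquad F_n(z)=\mathbb EQ_{\hat\lambda_0\mathbf 1}(z\mathbf W/n).$$
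Lemma 2(a) and $\hat\lambda_0\to\lambda_0$ give $F_n(z)\to\mathbb Eq_{\lambda_0\mathbf 1}(z\mathbf W)$ for each $z$.

It remains to dominate $F_n$. We have $|w_k(s)-s_{g_k}|\le n|s|^2$ and $\sum_k(T_k-\delta_k/\hat\lambda_0)=0$, and all the $W_i$ have mean one. Hence $|F_n(z)|\le Cz^2$. For $z\ge1$, the bound $|y^{(n)}(t)|\le C/t^2$ gives
$$|F_n(z)|\le C+\int_0^\infty\min\big(1,z|y^{(n)}(t)|\big)dt\le C\sqrt z.$$
Dominated convergence and $1/\Gamma(\varepsilon)\sim\varepsilon$ complete the proof. ∎

**Proof of (i).** The hyperprior reaches $\lambda_0\mathbf 1$, so Theorem 3(ii) gives collapse. Lemma 3 gives $K>0$. On the set $\mathcal G_n$ of Step 3, comparing (A.4) and (A.5) with (A.8) yields $\varepsilon\le C\eta$. Hence $\Pi(\varepsilon>\varepsilon_0\mid D)\to0$ for every $\varepsilon_0>0$. By Lemma 5, we may choose $\varepsilon_0\le1/4$ so that $G_n(\varepsilon)\le-Kn\varepsilon/2$ for $\varepsilon\le\varepsilon_0$.

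Change variables to $x=n\varepsilon$ and $h=\sqrt N\log(\Lambda\bar u/\hat\lambda_0)$. The map from $(\sigma,\log A)$ has constant Jacobian. Let $\varphi$ be the normal prior density of $\log A$. By (A.9), on $x\le n\varepsilon_0$ the posterior density is proportional to
$$\exp\big\{-N\big(e^{h/\sqrt N}-1-h/\sqrt N\big)+G_n(x/n)\big\}\,x^{\beta-1}(1-x/n)^{\alpha-1}\varphi(\log A).$$
This converges pointwise to $e^{-h^2/2-Kx}x^{\beta-1}\varphi(\log\lambda_0)$. It is dominated by $Ce^{-c\min(h^2,|h|)-Kx/2}x^{\beta-1}$. Since $\log A=\log(\Lambda\bar u)+O(x\log n/n)$, the stated limit law follows.

Now condition on $A$ and $\sigma$, with $\Lambda$ bounded and $\varepsilon\le1/4$, and use the description of the posterior in Section 2.2. By Lemma 4, for $t\le\tau$ the variable $\mu_i^\star(0,t]$ has mean and variance
$$\int_0^t\partial_i\psi(R(u))du=\Lambda t+O(\varepsilon),\qquad-\int_0^t\partial_i^2\psi(R(u))du=O(\varepsilon/n).$$
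By (A.8), the $i$-th coordinate of a jump $J_k$ with $T_k\le\tau$ has mean $-\partial_i\log\Delta_{g_k}(R_k)=O(\varepsilon/n)$. Doob's inequality gives
$$\mathbb E\Big[\sup_{t\le\tau}|\mu_i(0,t]-\Lambda t|\ \Big|\ A,\sigma,D\Big]\le C\big(\varepsilon+\sqrt{\varepsilon/n}\big).$$
The last assertion follows because $n\varepsilon$ and $\Lambda$ are tight.

**Proof of (5).** In this case
$$\lambda_0\mathbb Eq_{\lambda_0\mathbf 1}(z\mathbf W)=\lambda_0\int\Psi_z(y(t))dt-\pi\Psi_z(p).$$
Since $\lambda_0\int|y|dt=\pi$, we may replace $\Psi_z(y)$ by $\Psi_z(y)-|y|(1-e^{-z})$ in both terms. We then use
$$\int_0^\infty\big\{1-e^{-zx}-x(1-e^{-z})\big\}\frac{dz}{z^2}=-x\log x.$$
Fubini's theorem applies because this integrand has constant sign for each $x$, and $|y(t)|\le C/t^2$.

**Proof of (ii).** Let $p_1=1-\eta$, and give the other groups equal proportions. Let the true survival function be $\exp(-t^{1/\zeta})$ in group 1 and $\exp(-\sqrt{t/\zeta})$ in the others. As $\zeta\to0$, dominated convergence in (5) gives
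$$K\to\frac{\chi((1-\eta)e_1)}{1-\eta}-\chi(p).$$
The first term is $-\log(1-\eta)-\mathbb E[W\log W]$. Differentiating at $\eta=0$, which is justified by concavity and monotone convergence, gives
$$\chi(p)=-\mathbb E[W\log W]+\eta\,\mathrm{Cov}(W,\log W)+o(\eta).$$
The limit of $K$ is therefore $\eta\{1-\mathrm{Cov}(W,\log W)\}+o(\eta)$. For the Weibull score,
$$\mathrm{Cov}(W,\log W)=\frac1\kappa\Big\{\frac{\Gamma'}{\Gamma}\Big(1+\frac1\kappa\Big)-\frac{\Gamma'}{\Gamma}(1)\Big\}.$$
This equals 1 at $\kappa=1$ and exceeds 1 for $\kappa<1$. We can thus fix $\eta$ and $\zeta$ so that $K<0$.

By Lemma 5, there is $\varepsilon_0\le1/4$ such that
$$|K|/2\le G_n(\varepsilon)/(n\varepsilon)\le2|K|\qquad\text{for }\varepsilon\le\varepsilon_0.$$
By (A.9), the integral of $L/L(\hat\lambda_0\mathbf 1)$ against $\Pi$ over $\{\varepsilon\le\varepsilon_0/16\}$ is at most $e^{n|K|\varepsilon_0/8}$. Over $\{\varepsilon_0/2\le\varepsilon\le\varepsilon_0,\ |h|\le1\}$ it is at least $e^{n|K|\varepsilon_0/4-C\log^2n}$. Hence $\Pi(\varepsilon>\varepsilon_0/16\mid D)\to1$.

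Finally, (2) and (A.8) with $\tau=1$ give
$$\limsup_n\mathbb E[S_2(t)\mid D]\le\exp\{-c\,\varepsilon_0\,\mathbb P(T\le t,g=2)\}\le e^{-c'\sqrt t},\qquad t\le1.$$
For any $\lambda_2$, this is smaller than $e^{-\lambda_2t}$ when $t$ is small. So the posterior does not collapse. ∎

### A.6 Proof of Proposition 2

The argument follows the scheme of Schwartz [15]. Let $\hat P_i$, $P_i^0$ and $P_i$ be the empirical, true and random distributions of group $i$ over the $M+1$ cells. The likelihood is proportional to
$$\exp\Big\{-\sum_in_i\,\mathrm{KL}(\hat P_i\|P_i)\Big\}.$$
Bounding the Kullback–Leibler divergence by the chi-squared divergence gives $\mathbb E\,\mathrm{KL}(\hat P_i\|P_i^0)\le M/n_i\to0$.

Let $\ell=\tau/M$ and let $h_i$ be the true hazards. Let $B$ be the event that $|\mu_i(I)-\int_Ih_i|<\eta\ell$ for all $i$ and all cells $I\subset(0,\tau]$. For small $\eta$, on $B$ we have $|\log(P_i/P_i^0)|\le C\eta$ in every cell. The likelihood on $B$ is therefore at least $e^{-C\eta n-o_P(n)}$.

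We next bound the prior probability of $B$. The set
$$\{1/3\le\sigma\le2/3,\ 1\le A\ell^{1-\sigma}\le2\}$$
has hyperprior mass at least $e^{-C\log^2M}$. On it, the vectors $\mu(I)/\ell$ are i.i.d., with exponent (3) and parameters $(A\ell^{1-\sigma},\sigma)$ in a fixed compact set.

These laws have support $[0,\infty)^d$, because there is no drift and the Lévy density is positive. They also depend weakly continuously on the parameters. By lower semicontinuity and compactness, they give probability at least some $c_\eta>0$ to every open cube of half-side $\eta$ centred in $[0,\max_i\sup h_i]^d$. Thus $B$ has prior probability at least
$$e^{-C\log^2M}c_\eta^M=e^{-o(n)}.$$

Suppose now that $\sup_{t\le\tau}|S_i-S_i^0|>\zeta$ for some $i$. For large $M$, monotonicity gives a discrepancy above $\zeta/2$ at a grid point. By the Glivenko–Cantelli theorem and Pinsker's inequality, $\mathrm{KL}(\hat P_i\|P_i)\ge\zeta^2/8$ for large $n$. The posterior probability of this event is therefore at most
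$$\exp\{-\zeta^2\min_in_i/8+C\eta n+o_P(n)\},$$
which tends to zero in probability when $\eta$ is small. ∎
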